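\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{dfn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\B}{\mathbb B}
\newcommand{\states}{\mathbb S}
\newcommand{\actions}{\mathbb A}
\newcommand{\one}{\mathbf 1}
\newcommand{\dg}{d_{\G}}
\newcommand{\ud}{\underline d}
\newcommand{\hit}{\mathrm{hit}}
\newcommand{\set}{\mathrm{set}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\AP}[1]{\ensuremath{(\mathrm A_{#1}^{\mathrm P})}}
\newcommand{\CP}[1]{\ensuremath{(\mathrm C_{#1}^{\mathrm P})}}
\newcommand{\AU}[1]{\ensuremath{(\mathrm A_{#1}^{\mathrm U})}}
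\newcommand{\CU}[1]{\ensuremath{(\mathrm C_{#1}^{\mathrm U})}}

\title{Exact Acceptance Conditions for a Policy Wrapper With Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned policy may earn a high reward and still fail to bring a system to its goal set.
The CALF-Wrapper of Malaniya, Bolychev, and Osinenko addresses this by switching between the learned policy and a reliable fallback policy.
Its known guarantees require that the probabilities of accepting the learned action at random be summable over time.
This article determines exactly which schedules of acceptance probabilities preserve the guarantees.
Under the remaining assumptions of the original uniform theorem, a persistence condition is necessary and sufficient.
The condition admits every constant probability below one.
For fallback policies with a summable decay rate, the exact condition is weaker and admits probabilities that tend to one.
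If the learned policy is not confined to a bounded region, summability is the exact condition.
The known estimates are also strengthened under their original assumptions.
The goal-reaching probability rises from $1-\varepsilon$ to one, and the overshoot is bounded over an infinite horizon.
The hitting and settling times are dominated by an explicit random sum, which gives exponential tails where the earlier bounds gave stretched-exponential ones.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) produces effective controllers, but it rarely certifies that they accomplish a given task.
One common task is to bring the state to a goal set and hold it there.
A conventional controller that does so, possibly at a poor reward, is often available.
It is called the \emph{fallback policy}, and the learned controller is called the \emph{base policy}.

CALF-Wrapper~\cite{wrapper} combines the two.
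It applies the base policy when a critic reports a sufficient improvement.
It may also apply the base policy at random, with probability at most $\bar\rho_t$ at time $t$.
The analysis in~\cite{wrapper} assumes $\sum_t\bar\rho_t<\infty$, so random acceptance eventually stops whatever the system does.

This article asks how large $\bar\rho_t$ can be.
The answer depends on the runs of consecutive steps without random acceptance.
Arbitrarily long runs are not always enough.
The base policy can restart the fallback policy many times, until the latter makes a rare long detour that outlasts the next run.
The exact condition is that runs of each length occur, with probability bounded away from zero, within a bounded delay of any time.

\subsection{Related Work}

The wrapper descends from the online algorithm CALF~\cite{calf}.
The results improved here are Theorems~1 and~2 of~\cite{wrapper}.
The first transfers convergence with probability $1-\varepsilon$ from the fallback policy to the wrapper.
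The second bounds the expected distance to the goal, the hitting time, and the settling time.
The companion article~\cite{envelope} proves time bounds of the same form for a learning agent, together with a slightly smaller bound on the expected distance.
Related switching rules appear in~\cite{multi,agency}.
In these works, the acceptance probabilities are summable within an episode for as long as the fallback policy supports the guarantee.
The decomposition of a trajectory at the base-policy actions, used throughout this article, comes from~\cite{wrapper,envelope}.

Several other ingredients are classical.
Goal reaching under switching among Lyapunov-designed controllers goes back to~\cite{perkins}.
Theorem~\ref{thm:path} applies L\'evy's zero--one law~\cite{durrett}, in a manner familiar from the termination theory of probabilistic programs~\cite{hart}.
Hitting times of Markov chains restarted at a constant rate, or by a renewal mechanism, are analyzed through repeated independent trials in~\cite{avrachenkov,flynn}.
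The restarts of the wrapper depend on time, on the state, and on the history of the critic, so those renewal formulas do not apply.
The persistence condition is named by analogy with persistency of excitation~\cite{chaillet}.

Table~\ref{tab:comparison} summarizes the comparison in the notation of Section~\ref{sec:uniform}.

\begin{table}[ht]
\centering\small
\caption{Earlier guarantees and those proved in this article.}
\label{tab:comparison}
\begin{tabular}{@{}lll@{}}
\toprule
Aspect & Best of~\cite{wrapper,envelope} & This article\\
\midrule
Acceptance schedule & summable & persistent (necessary and sufficient)\\
Probability of convergence & at least $1-\varepsilon$ & $1$\\
Fallback condition for settling & $\sum_k\beta(d^*,k)<\infty$ & \AU5, which is weaker and necessary\\
Expected distance & at most $C\beta(\delta,0)$ & at most $\int_0^C\beta(\delta,\lfloor x\rfloor)\,dx$\\
Overshoot bound & linear in the horizon & valid on the infinite horizon\\
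Time tails for exponential $\beta$ and $\bar\rho$ & $e^{-c\sqrt n}$ & $e^{-cn}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Key Contributions}

\begin{itemize}
\item Almost-sure goal reaching under the unchanged assumptions of~\cite[Theorem~1]{wrapper} (Theorem~\ref{thm:path}).
\item Uniform bounds for every persistent schedule, and sharper bounds for summable schedules (Theorem~\ref{thm:uniform}).
These imply all claims of~\cite[Theorem~2]{wrapper}, and the two principal bounds are attained (Proposition~\ref{prop:sharp}).
\item Necessary and sufficient conditions on the schedule for three nested classes of systems (Theorem~\ref{thm:exact}).
The largest class requires neither state-dependent acceptance nor bounded superlevel sets of the critic.
\end{itemize}

\section{Problem Statement}

\subsection{Markov Decision Process}

The state space $\states$ is a finite-dimensional normed space, and the action space $\actions$ is compact.
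Transitions and stationary policies are Markov kernels, which need not have densities.
All sets and functions are Borel measurable.
As in~\cite{wrapper}, there is an upper semicontinuous $\bar p:\states\times\actions\to\R_{\ge0}$ such that the successor of a state $s$ under an action $a$ has norm at most $\bar p(s,a)$ almost surely.
Rewards do not enter the analysis.

Two stationary policies are given: the base policy $\pi_b$ and the fallback policy $\pi_f$.
The trajectory of $\pi_f$ from $s$ is denoted by $Y(s)=(Y_k(s))_{k\ge0}$.

\subsection{Goal Set and Goal-Reaching Property}

The goal set $\G\subset\states$ is compact and contains the origin.
Write
\[
\dg(s):=\min_{s'\in\G}\|s-s'\|,\qquad \B(r):=\{s:\dg(s)\le r\}.
\]
Each $\B(r)$ is compact, and $\dg(s)\le\|s\|$.
A continuous function $\beta:\R_{\ge0}^2\to\R_{\ge0}$ is of class $\mathcal{KL}$ if $\beta(\cdot,t)$ is strictly increasing with $\beta(0,t)=0$ and $\beta(r,\cdot)$ decreases to zero.
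The following two properties are those of~\cite{wrapper}.

\begin{dfn}[$\varepsilon$-improbable goal reaching]\label{dfn:eps}
Let $\varepsilon\in[0,1)$.
The fallback policy has this property if $\PP[\dg(Y_k(s))\to0]\ge1-\varepsilon$ for all $s\in\states$.
\end{dfn}

\begin{dfn}[Uniform $L^1$ goal reaching]\label{dfn:l1}
Let $\beta\in\mathcal{KL}$.
The fallback policy has this property if $\E[\dg(Y_k(s))]\le\beta(\dg(s),k)$ for all $s\in\states$ and $k\in\Z_{\ge0}$.
\end{dfn}

\section{Proposed Approach}

The selection rule of~\cite{wrapper} is retained.
Only the set of admissible schedules is enlarged.

\subsection{Action Selection Mechanism}

Fix a critic $\hat v:\states\to\R$, a threshold $\nu>0$, a set $\states(\pi_f)\subseteq\states$, and a \emph{schedule} $(\bar\rho_t)_{t\ge0}$ in $[0,1]$.
Fix also acceptance functions $\rho_t:\states\to[0,\bar\rho_t]$.
These functions may depend on the initial state, whereas the schedule may not.
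The variables $U_0,U_1,\dots$ are independent and uniform on $[0,1]$.
They are independent of the randomness in the policies and transitions.

The wrapper starts from $S_0=s_0$ with the record $v_0^\dagger=\hat v(s_0)$.
At time $t$, it selects $\pi_b$ if
\begin{equation}\label{eq:rule}
S_t\notin\states(\pi_f)\quad\text{and}\quad
\bigl[\ \hat v(S_t)\ge v_t^\dagger+\nu\ \text{ or }\ U_t<\rho_t(S_t)\ \bigr],
\end{equation}
and it selects $\pi_f$ otherwise.
The selected policy supplies the action that produces $S_{t+1}$.
A selection of $\pi_b$ with $\hat v(S_t)\ge v_t^\dagger+\nu$ is a \emph{critic selection}.
After a critic selection, $v_{t+1}^\dagger=\hat v(S_t)$.
At all other times, $v_{t+1}^\dagger=v_t^\dagger$.
The total number of selections of $\pi_b$ is denoted by $N_b$.

\subsection{Acceptance Schedules}

A time $t$ is \emph{quiet} if $U_t\ge\bar\rho_t$.
Any selection of $\pi_b$ at a quiet time is a critic selection.
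An \emph{$\ell$-window} is a set of integers $[t,t+\ell)$.
It is quiet if all its times are quiet, which has probability
\[
w_\ell(t):=\prod_{k=t}^{t+\ell-1}(1-\bar\rho_k).
\]
For positive integers $\ell$ and $K$, define
\[
c(\ell,K):=\inf_{t\ge0}\ \max_{t\le k<t+K}w_\ell(k).
\]

\begin{dfn}\label{dfn:schedules}
A schedule is
\begin{itemize}
\item \emph{summable} if $\Lambda:=\sum_t\bar\rho_t<\infty$;
\item \emph{persistent} if for every $\ell$ there is a $K$ with $c(\ell,K)>0$;
\item \emph{recurrent} if $\sum_t w_\ell(t)=\infty$ for every $\ell$.
\end{itemize}
\end{dfn}

If $\bar\rho_t\le\rho<1$ for all $t\ge t_0$, then $c(\ell,t_0+1)\ge(1-\rho)^\ell$.
Hence every schedule with $\limsup_t\bar\rho_t<1$ is persistent, including every summable one.
Every persistent schedule is recurrent.
The schedule $\bar\rho_t=1-1/\log(t+3)$ is recurrent but not persistent.

\section{Goal-Reaching Property of CALF-Wrapper}

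The first result removes the failure probability from~\cite[Theorem~1]{wrapper}.
Following that article, the superscripts $\mathrm P$ and $\mathrm U$ mark the pathwise and the uniform analysis.

\begin{theorem}\label{thm:path}
Consider the rule~\eqref{eq:rule} with any initial state. Assume that:
\begin{enumerate}[leftmargin=3.5em]
\item[\AP1] $\sup_{s\in\states}\hat v(s)<\infty$.
\item[\AP2] The fallback policy satisfies Definition~\ref{dfn:eps} for some $\varepsilon<1$.
\end{enumerate}
Then the following claims hold:
\begin{enumerate}[leftmargin=3.5em]
\item[\CP1] For every schedule, $\dg(S_t)\to0$ almost surely on $\{N_b<\infty\}$.
\item[\CP2] For every summable schedule, $\PP[\dg(S_t)\to0]=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:path}.
\end{proof}

\section{Uniform Bounds Under the $L^1$ Goal-Reaching Property}
\label{sec:uniform}

Fix an initial radius $d^\circ$ and a target radius $d^*\in(0,d^\circ)$.
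Define
\begin{align*}
v_{\min}&:=\min_{\B(d^\circ)}\hat v, &
\mathbb V&:=\{s:\hat v(s)\ge v_{\min}\}, &
v_{\max}&:=\max_{\mathbb V}\hat v,\\
\tau&:=\Bigl\lfloor\frac{v_{\max}-v_{\min}}{\nu}\Bigr\rfloor, &
\delta&:=\max\Bigl\{d^\circ,\ \sup_{\mathbb V\times\actions}\bar p\Bigr\}, &
C&:=1+\tau+\Lambda.
\end{align*}
The constants $\tau$, $\delta$, and $C$ do not exceed their counterparts in~\cite{wrapper}.
Let $M:=\sum_t\one\{U_t<\bar\rho_t\}$, so that $\E[M]=\Lambda$.

\begin{dfn}[Hitting and settling times]
For a sequence of states $y=(y_k)_{k\ge0}$, let
\[
T_\hit(y):=\inf\{t:y_t\in\B(d^*)\},\qquad
T_\set(y):=\inf\{t:y_k\in\B(d^*)\text{ for all }k\ge t\},
\]
with $\inf\varnothing=\infty$.
For $\star\in\{\hit,\set\}$, the symbol $T_\star$ without an argument refers to the wrapper trajectory, and $N_\star$ counts the selections of $\pi_b$ at times $t<T_\star$.
The worst-case tail of the fallback policy is
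\[
q_\star(r,k):=\sup_{s\in\B(r)}\PP[T_\star(Y(s))>k].
\]
\end{dfn}

The hitting-time results use the following assumptions:
\begin{enumerate}[leftmargin=3.5em]
\item[\AU1] $\rho_t(s)=0$ whenever $\hat v(s)<\hat v(s_0)$.
\item[\AU2] The critic is continuous, and $\mathbb V$ is bounded.
\item[\AU3] The fallback policy satisfies Definition~\ref{dfn:l1} with $\beta\in\mathcal{KL}$.
\end{enumerate}
The settling-time results use two more:
\begin{enumerate}[leftmargin=3.5em]
\item[\AU4] $\B(d^*)\subseteq\states(\pi_f)$.
\item[\AU5] $q_\set(d^*,k)\to0$ as $k\to\infty$.
\end{enumerate}
The first four assumptions are those of~\cite[Theorem~2]{wrapper}.
In place of \AU5, that theorem assumes the stronger condition
\begin{equation}\label{eq:oldA5}
\sum_{k\ge0}\beta(d^*,k)<\infty.
\end{equation}

Lemma~\ref{lem:tails} in Appendix~\ref{app:uniform} bounds $q_\star$ in terms of $\beta$ and shows that $q_\star(\delta,k)\to0$ under the respective assumptions.
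For the index $\star$ under consideration, let $\xi,\xi_0,\xi_1,\dots$ be independent $\Z_{\ge0}$-valued variables, independent of $M$, with
\[
\PP[\xi>k]=\PP[\xi_m>k]=q_\star(\delta,k).
\]
Finally, set
\[
\varphi(z):=\E[z^\xi],\qquad
\theta_\star(\ell,K):=c(\ell,K)\bigl(1-q_\star(\delta,\ell)\bigr)^K.
\]

\begin{remark}[Interpretation]
Each base-policy action restarts the fallback policy inside $\B(\delta)$, and at most $\tau$ restarts are due to the critic.
The variable $\xi$ bounds, in distribution, the time that the fallback policy needs after a restart.
The number $\theta_\star$ bounds from below the probability that $K$ consecutive attempts either complete the task or use up a critic selection.
\end{remark}

\begin{theorem}[Uniform bounds]\label{thm:uniform}
Consider the rule~\eqref{eq:rule} with any $s_0\in\B(d^\circ)$.
Under \AU1--\AU3, the following claims hold with $\star=\hit$.
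Under \AU1--\AU5, they also hold with $\star=\set$.
\begin{enumerate}[leftmargin=3.5em]
\item[\CU1] Let the schedule be persistent.
Then there are $\ell$ and $K$ with $\theta:=\theta_\star(\ell,K)>0$.
For any such pair, put $\Gamma_\star:=K(\tau+1)/\theta$.
For all positive integers $n$ and $j$,
\begin{align}
\PP[N_\star\ge nK]&\le\PP[\Bin(n,\theta)\le\tau], &
1+\E[N_\star]&\le\Gamma_\star,\label{eq:count}\\
\PP[T_\star>nKj]&\le2^\tau(1-\theta/2)^n+\Gamma_\star\,q_\star(\delta,j), &
\E[T_\star]&\le\Gamma_\star\,\E[\xi].\label{eq:time}
\end{align}
In particular, $\sup_{s_0\in\B(d^\circ)}\PP[T_\star>n]\to0$.
If $\xi$ has a finite moment of order $\mu\ge1$, or some finite exponential moment, then the same is true of $T_\star$, uniformly in $s_0$.

\item[\CU2] Let the schedule be summable.
Then, for every $n\ge0$,
\begin{equation}\label{eq:dom}
\PP[T_\star>n]\le\PP[\xi_0+\xi_1+\dots+\xi_{\tau+M}>n].
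\end{equation}
Consequently, $\E[T_\star]\le C\,\E[\xi]$ and, for $z\ge1$,
\begin{equation}\label{eq:mgf}
\E[z^{T_\star}]\le\varphi(z)^{\tau+1}\exp\bigl(\Lambda(\varphi(z)-1)\bigr).
\end{equation}

\item[\CU3] Let $\Gamma=C\in[1,\infty]$.
If the schedule is persistent and \AU4 and \AU5 hold, $\Gamma=\Gamma_\set$ may be used instead.
For all $n\in\Z_{\ge0}$ and $R>0$,
\begin{align}
\sup_t\E[\dg(S_t)]&\le\int_0^\Gamma\beta(\delta,\lfloor x\rfloor)\,dx,\label{eq:mean}\\
\PP\Bigl[\max_{t\le n}\dg(S_t)>R\Bigr]&\le\frac\Gamma R\sum_{k=0}^n\beta(\delta,k),\label{eq:overfin}\\
\PP\Bigl[\sup_{t\ge0}\dg(S_t)>R\Bigr]&\le\frac\Gamma R\sum_{k=0}^{n}\beta(\delta,k)+\Gamma q_\set(\delta,n)
\qquad\text{if }R\ge d^*.\label{eq:overinf}
\end{align}
If the schedule is persistent and \AU4 and \AU5 hold, then also $\sup_{s_0\in\B(d^\circ)}\E[\dg(S_t)]\to0$ as $t\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
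See Appendix~\ref{app:uniform}.
\end{proof}

\begin{corollary}\label{cor:as}
Assume \AU1, \AU2, and \AU4, and let the schedule be persistent.
Suppose that either
\begin{enumerate}[label=(\roman*)]
\item \AU3 and~\eqref{eq:oldA5} hold, or
\item as in~\cite{multi}, there are $\beta\in\mathcal{KL}$ and $\varepsilon<1$ such that $\PP[\dg(Y_k(s))\le\beta(\dg(s),k)\text{ for all }k]\ge1-\varepsilon$ for every $s$.
\end{enumerate}
Then, for every $s_0\in\B(d^\circ)$, almost surely $N_b<\infty$ and $\dg(S_t)\to0$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:uniform}.
\end{proof}

\begin{proposition}[The bounds are attained]\label{prop:sharp}
There are systems satisfying \AU1--\AU5 with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For any given $\ell$ and constant schedule $\bar\rho_t=\rho\in(0,1)$, both inequalities in~\eqref{eq:count} are equalities, with $\tau=0$, $K=1$, and $\theta=(1-\rho)^\ell$.
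\item For $\bar\rho_t=0$ and any given $\tau\in\Z_{\ge0}$ and $\alpha\in(0,1)$, inequality~\eqref{eq:dom} is an equality for every $n$, with $\beta(r,t)=r\alpha^{t-1}$ and $\PP[\xi>k]=\alpha^{k-1}$ for $k\ge1$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\subsection{Comparison With the Earlier Bounds}

Theorem~\ref{thm:uniform} contains~\cite[Theorem~2]{wrapper}.
Let the schedule be summable, and put $\mathcal P(t):=\prod_{k\ge t}(1-\bar\rho_k)$.
Then $\PP[M\le t]\ge\mathcal P(t)$.
The sum in~\eqref{eq:dom} has $C$ terms on average, so a union bound gives
\begin{equation}\label{eq:old}
\PP[T_\star>(\tau+t+1)\ell]\le1-\mathcal P(t)+C\,q_\star(\delta,\ell).
\end{equation}
By Lemma~\ref{lem:tails}, for every $\ud\in(0,d^*]$,
\[
q_\hit(\delta,\ell)\le\frac{\beta(\delta,\ell)}{d^*},\qquad
q_\set(\delta,\ell)\le\frac{\beta(\delta,\ell)}{\ud}+\frac1{d^*}\sum_{k\ge0}\beta(\ud,k).
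\]
Substitution into~\eqref{eq:old} yields the time bounds of~\cite{wrapper}.
Its distance bounds follow from~\eqref{eq:mean} and~\eqref{eq:overfin}, because $\beta(\delta,k)\le\beta(\delta,0)$.

The new bounds differ from the earlier ones in order of magnitude.
\begin{itemize}
\item Let $\beta(r,t)=Lr\alpha^t$ and $\bar\rho_t=\rho\lambda^t$, where $L\ge1$, $\alpha,\lambda\in(0,1)$, and $\rho\in(0,1]$.
If $(\tau+t+1)\ell\le n$, then $t\le\sqrt n$ or $\ell\le\sqrt n$.
The earlier bound on $\PP[T_\star>n]$ is therefore never below $\min\{\rho\lambda^{\sqrt n},\alpha^{\sqrt n}\}$.
In contrast, $q_\star(\delta,k)=O(\alpha^k)$, so~\eqref{eq:mgf} gives $\PP[T_\star>n]=O(\alpha_1^n)$ for every $\alpha_1>\alpha$ and every summable schedule.
By Proposition~\ref{prop:sharp}(ii), no $\alpha_1<\alpha$ is possible in general.
\item The bound~\eqref{eq:mean} is $o(\Gamma)$ as $\Gamma\to\infty$, while the earlier bound is linear in $C$.
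It never exceeds $\sum_k\beta(\delta,k)$, whatever the schedule and the threshold $\nu$.
\item If $\bar\rho_t\le\rho<1$ for all $t$ and $q_\star(\delta,\ell)\le1/2$, then $K=1$ gives $\Gamma_\star\le2(\tau+1)(1-\rho)^{-\ell}$.
For $\bar\rho_t=\rho\lambda^t$, this remains bounded as $\lambda\uparrow1$, whereas $C$ diverges.
\end{itemize}

\subsection{Discussion of the Assumptions}

Assumption \AU5 is necessary for a uniform settling bound that holds for every base policy.
Indeed, if $\pi_b=\pi_f$, then $q_\set(d^*,k)\le\sup_{s_0\in\B(d^\circ)}\PP[T_\set>k]$.
It is strictly weaker than~\eqref{eq:oldA5}.
For $\G=\{0\}\subset\R$ and the fallback map $s\mapsto s/(1+|s|)$, every $\B(r)$ is invariant, so \AU5 holds.
However, $|Y_k(s)|=|s|/(1+k|s|)$, so no valid $\beta$ satisfies~\eqref{eq:oldA5}.

Assumption \AU4 is what permits settling under a nonsummable schedule.
Take the scalar system of Appendix~\ref{app:necessity} with $F\equiv d^\circ$, and replace $\states(\pi_f)$ by $\G$.
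The state never equals zero, so every nonquiet time returns it to $d^\circ$.
If $\Lambda=\infty$, the second Borel--Cantelli lemma gives $T_\set=\infty$ almost surely.

\section{Exact Conditions on the Schedule}

A \emph{configuration} consists of all the data above other than the schedule and the initial state.
For a fixed schedule, consider three classes of configurations.
\begin{itemize}
\item $\mathfrak M_1$: \AU3--\AU5 hold, and $\hat v$ is bounded above on $\states$ and below on $\B(d^\circ)$.
\item $\mathfrak M_2$: \AU1--\AU5 hold.
\item $\mathfrak M_3$: \AU1--\AU5 hold, and $\sum_k\beta(\delta,k)<\infty$.
\end{itemize}
Thus $\mathfrak M_1\supseteq\mathfrak M_2\supseteq\mathfrak M_3$.
The class $\mathfrak M_1$ allows the default choices of~\cite{wrapper}, namely $\rho_t(s)=\bar\rho_t$ and a continuous critic clipped from above.
These choices need not satisfy \AU1 or \AU2.

\begin{theorem}[Exact conditions]\label{thm:exact}
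Fix a schedule and $i\in\{1,2,3\}$.
The following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The schedule is summable if $i=1$, persistent if $i=2$, and recurrent if $i=3$.
\item Every configuration in $\mathfrak M_i$ satisfies $\sup_{s_0\in\B(d^\circ)}\PP[T_\set>n]\to0$ as $n\to\infty$.
\item Every configuration in $\mathfrak M_i$ satisfies $\PP[T_\hit<\infty]=1$ for all $s_0\in\B(d^\circ)$.
\end{enumerate}
If (a) fails, then for every $\eta\in(0,1)$ there are a configuration in $\mathfrak M_i$ and a state $s_0\in\B(d^\circ)$ with $\PP[T_\hit<\infty]\le\eta$.
This configuration can be chosen to satisfy \AU2 and~\eqref{eq:oldA5}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

By the last sentence of the theorem, persistence is also the exact condition under the five original assumptions of~\cite[Theorem~2]{wrapper}.
For a monotone schedule, persistence means $\lim_t\bar\rho_t<1$, and recurrence means $\sum_t(1-\bar\rho_t)^\ell=\infty$ for every $\ell$.

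\section{Conclusion, Limitations, and Future Work}

\subsection{Conclusion}
Trust in the base policy need not decay over time.
If that policy acts only in a bounded region and is switched off near the goal, persistence of the schedule is exactly what the guarantees require.
For summable schedules, the wrapper needs no more time, in distribution, than $1+\tau+M$ independent worst-case runs of the fallback policy.

\subsection{Limitations}
The conditions of Theorem~\ref{thm:exact} are exact over classes of systems, and a particular system may tolerate a larger schedule.
The counterexamples have deterministic or discrete transition laws.
The constant $\Gamma_\star$ can grow exponentially in $\ell$, which Proposition~\ref{prop:sharp}(i) shows to be unavoidable.
Optimality of the distance bounds is not claimed.
The results concern goal reaching only, and no experiments are reported.

\subsection{Future Work}
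One open problem is to choose, among the admissible schedules, one that maximizes the return under a constraint on the settling time.
Another is to extend the exact conditions to base policies that keep learning during deployment.

\appendix

\section{Proof of Theorem~\ref{thm:path}}\label{app:path}

All proofs use the following realization of the wrapper.
A Markov kernel into a Borel space can be represented as a measurable function of its argument and of a uniform random variable~\cite[Lemma~3.22]{kallenberg}.
Hence there are measurable maps $\Phi$ and $\Psi$ such that, for $Z$ uniform on $[0,1]$, the sequence $\Phi(s,Z)$ has the law of $Y(s)$ and $\Psi(s,Z)$ has the law of the successor of $s$ under $\pi_b$.
Let $Z_m=(Z_m^f,Z_m^b)$, $m\ge0$, be independent and uniform on $[0,1]^2$, and independent of $U=(U_t)_{t\ge0}$.

Put $\sigma_0=0$.
If $\sigma_m<\infty$, let $Y^m:=\Phi(S_{\sigma_m},Z_m^f)$.
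Set $S_{\sigma_m+k}:=Y^m_k$ up to and including the first time $t\ge\sigma_m$ at which~\eqref{eq:rule} selects $\pi_b$.
Then set $\sigma_{m+1}:=t+1$ and $S_{t+1}:=\Psi(S_t,Z_m^b)$.
If no such $t$ exists, all later $\sigma_i$ are infinite.
The rule~\eqref{eq:rule} does not look ahead, so this process has the law of the wrapper.

Let $\mathcal H_m$ be generated by the whole sequence $U$ and by $Z_0,\dots,Z_{m-1}$.
The time $\sigma_m$ and the run up to that time are $\mathcal H_m$-measurable.
On $\{\sigma_m<\infty\}$, conditionally on $\mathcal H_m$, the sequence $Y^m$ is a fallback trajectory from $S_{\sigma_m}$.

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Let $h(s):=\PP[\dg(Y_k(s))\to0]$.
Fix $s$, and let $A:=\{\dg(Y_k(s))\to0\}$.
By the Markov property and \AP2,
\[
\PP[A\mid Y_0(s),\dots,Y_k(s)]=h(Y_k(s))\ge1-\varepsilon.
\]
L\'evy's zero--one law~\cite[Section~4.6]{durrett} states that the left-hand side converges almost surely to $\one_A$.
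Thus $\one_A\ge1-\varepsilon>0$ almost surely, so $h\equiv1$.

It follows that, almost surely, $\dg(Y^m_k)\to0$ for every $m$ with $\sigma_m<\infty$.
On $\{N_b=m\}$, the wrapper follows $Y^m$ from time $\sigma_m$ onward.
This proves \CP1.

Each critic selection raises the record by at least $\nu$, and every other selection of $\pi_b$ occurs at a nonquiet time.
Therefore $N_b\le(\sup\hat v-\hat v(s_0))/\nu+M$.
If $\E[M]=\Lambda<\infty$, then $N_b<\infty$ almost surely, which proves \CP2.
\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

Fix $\star$, and assume \AU4 whenever $\star=\set$.
Write $T=T_\star$ and $N=N_\star$.
Let $X_m:=T_\star(Y^m)$ if $\sigma_m<\infty$, and $X_m:=0$ otherwise.
The variable $X_m$ is $\mathcal H_{m+1}$-measurable.
The first lemma is due to~\cite{wrapper}, and its proof is included for completeness.

\begin{lemma}[Restart states]\label{lem:confine}
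Under \AU1 and \AU2, the constants $\tau$ and $\delta$ are finite, there are at most $\tau$ critic selections, and $S_{\sigma_m}\in\B(\delta)$ almost surely on $\{\sigma_m<\infty\}$.
In particular,
\begin{equation}\label{eq:cond}
\PP[X_m>k\mid\mathcal H_m]\le q_\star(\delta,k).
\end{equation}
\end{lemma}
\begin{proof}
The sets $\B(d^\circ)$ and $\mathbb V$ are compact, $\hat v$ is continuous, and $\bar p$ is upper semicontinuous.
Hence the constants are finite.
The record lies in $[v_{\min},v_{\max}]$ and rises by at least $\nu$ at each critic selection, so there are at most $\tau$ such selections.
If $\pi_b$ is selected at time $t$, then $\hat v(S_t)\ge\hat v(s_0)$, either by the critic condition or by \AU1.
Thus $S_t\in\mathbb V$ and $\dg(S_{t+1})\le\|S_{t+1}\|\le\delta$.
Finally, $s_0\in\B(\delta)$.
\end{proof}

\begin{lemma}[Fallback tails]\label{lem:tails}
Under \AU3, for $r>0$, $\ud\in(0,d^*]$, and $j,k\in\Z_{\ge0}$,
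\begin{align*}
q_\hit(r,k)&\le\frac{\beta(r,k)}{d^*}, &
q_\set(r,k)&\le\frac1{d^*}\sum_{i\ge k}\beta(r,i),\\
q_\set(r,j+k)&\le\frac{\beta(r,j)}{\ud}+q_\set(\ud,k), &
q_\set(\ud,0)&\le\frac1{d^*}\sum_{i<k}\beta(\ud,i)+q_\set(d^*,k).
\end{align*}
Hence~\eqref{eq:oldA5} implies \AU5.
Moreover, \AU5 implies that $q_\set(r,k)\to0$ as $k\to\infty$ for every $r$, and that $q_\set(\ud,0)\to0$ as $\ud\downarrow0$.
\end{lemma}
\begin{proof}
If $T_\hit(y)>k$, then $\dg(y_k)>d^*$.
Also, $T_\set(y)>k$ holds exactly when $\dg(y_i)>d^*$ for some $i\ge k$.
Markov's inequality and a union bound give the first two inequalities.
For the third, split according to whether $Y_j(s)\in\B(\ud)$, and use the Markov property at time $j$.
For the fourth, treat the times $i<k$ and $i\ge k$ separately.
The first limit follows from the third inequality with $\ud=d^*$.
The second follows from the fourth by letting $\ud\downarrow0$ and then $k\to\infty$.
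\end{proof}

\begin{lemma}[Pathwise decomposition]\label{lem:decomp}
The event $\{N\ge m\}$ is determined by the run up to time $\sigma_m$, and $N_\set=N_b$.
If $N>m$, then $\sigma_{m+1}\le\sigma_m+X_m$.
If $N=m$, then $T\le\sigma_m+X_m$.
Consequently,
\begin{equation}\label{eq:sum}
T\le\sum_{m\ge0}X_m\one\{N\ge m\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\star=\hit$.
Then $N\ge m$ means that $\sigma_m<\infty$ and $S_t\notin\B(d^*)$ for all $t<\sigma_m$.
If $N>m$, then $Y^m_k\notin\B(d^*)$ for all $k<\sigma_{m+1}-\sigma_m$, so $X_m\ge\sigma_{m+1}-\sigma_m$.
If $N=m$, the wrapper follows $Y^m$ until it enters $\B(d^*)$, so $T=\sigma_m+X_m$.

Let $\star=\set$.
By \AU4, a selection of $\pi_b$ at time $t$ implies $S_t\notin\B(d^*)$ and hence $t<T$.
Thus $N=N_b$ and $\{N\ge m\}=\{\sigma_m<\infty\}$.
If $N>m$, then $Y^m_k\notin\B(d^*)$ for $k=\sigma_{m+1}-\sigma_m-1$, so again $X_m\ge\sigma_{m+1}-\sigma_m$.
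If $N=m$, the wrapper follows $Y^m$ forever, so $T\le\sigma_m+X_m$.

Summation gives~\eqref{eq:sum} when $N<\infty$.
When $N=\infty$, every $X_m$ is at least one and the sum is infinite.
\end{proof}

The next comparison is standard.

\begin{lemma}[Comparison with independent sums]\label{lem:compare}
Let $(\mathcal A_m)$ be a filtration, and let $V_m$ be integer-valued and $\mathcal A_{m+1}$-measurable.
Let $\zeta_0,\zeta_1,\dots$ be independent integer-valued variables such that $\PP[V_m>x\mid\mathcal A_m]\le\PP[\zeta_m>x]$ for all integers $x$.
Then
\[
\PP[V_0+\dots+V_n>x\mid\mathcal A_0]\le\PP[\zeta_0+\dots+\zeta_n>x].
\]
\end{lemma}
\begin{proof}
Take the $\zeta_i$ independent of the filtration.
Consider $V_0+\dots+V_m+\zeta_{m+1}+\dots+\zeta_n$.
Given $\mathcal A_m$ and $\zeta_{m+1},\dots,\zeta_n$, every term except $V_m$ is known.
Replacing $V_m$ by $\zeta_m$ therefore does not decrease the conditional probability that the sum exceeds $x$.
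Apply this for $m=n,n-1,\dots,0$.
\end{proof}

\begin{lemma}[Number of base-policy selections]\label{lem:count}
Assume \AU1 and \AU2, and let $\theta=\theta_\star(\ell,K)>0$.
Then~\eqref{eq:count} holds.
\end{lemma}
\begin{proof}
Let $\mathcal F_m$ be generated by $Z_0,\dots,Z_{m-1}$, by $\sigma_m$, and by $(U_t\one\{t<\sigma_m\})_{t\ge0}$.
This $\sigma$-field determines the run up to time $\sigma_m$.
The sequence $(\mathcal F_m)$ is increasing, $\mathcal F_m\subseteq\mathcal H_m$, and $\{N\ge m\}\in\mathcal F_m$.
The event $\{\sigma_m=t\}$ depends only on $Z_0,\dots,Z_{m-1}$ and $U_0,\dots,U_{t-1}$.
Hence, on $\{\sigma_m<\infty\}$, the variables $U_{\sigma_m},U_{\sigma_m+1},\dots$ are independent and uniform given $\mathcal F_m$.

Number the selections of $\pi_b$ from one, so that selection $i$ occurs at time $\sigma_i-1$.
For $n\ge0$ and $m=nK$, define
\[
E_n:=\{N<m+K\}\cup\{\text{one of the selections }m+1,\dots,m+K\text{ is a critic selection}\}.
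\]
Then $E_n\in\mathcal F_{m+K}$.
The main step is to show that
\begin{equation}\label{eq:block}
\PP[E_n\mid\mathcal F_m]\ge\theta.
\end{equation}
This is trivial on $\{N<m\}$.
On $\{N\ge m\}$, let $Q$ be the event that a quiet $\ell$-window starts in $[\sigma_m,\sigma_m+K)$.
Then $Q\in\mathcal H_m$ and $\PP[Q\mid\mathcal F_m]\ge c(\ell,K)$.
Conditioning successively on $\mathcal H_{m+K-1},\dots,\mathcal H_m$ and using~\eqref{eq:cond} gives
\[
\PP\bigl[Q\cap\{X_i\le\ell\text{ for }m\le i<m+K\}\bigm|\mathcal F_m\bigr]
\ge c(\ell,K)\bigl(1-q_\star(\delta,\ell)\bigr)^K=\theta.
\]
Suppose that this event occurs and that $N\ge m+K$.
Let $[u,u+\ell)$ be the quiet window, and let $i$ be the largest index with $\sigma_i\le u$.
The restart times are strictly increasing integers, so $m\le i<m+K$.
Thus $N>i$, and Lemma~\ref{lem:decomp} gives
\[
u\le\sigma_{i+1}-1\le\sigma_i+\ell-1\le u+\ell-1.
\]
Selection $i+1$ therefore occurs at a quiet time and is a critic selection.
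This proves~\eqref{eq:block}.

If $N\ge nK$, each of $E_0,\dots,E_{n-1}$ that occurs accounts for a different critic selection.
At most $\tau$ of these events can then occur.
Lemma~\ref{lem:compare}, with $V_i=-\one_{E_i}$ and $\mathcal A_i=\mathcal F_{iK}$, gives
\[
\PP[N\ge nK]\le\PP\Bigl[\sum_{i<n}\one_{E_i}\le\tau\Bigr]\le\PP[\Bin(n,\theta)\le\tau].
\]
The sum of the last probabilities over $n\ge0$ is the expected number of Bernoulli trials needed for $\tau+1$ successes, which is $(\tau+1)/\theta$.
Hence
\[
1+\E[N]=\sum_{m\ge0}\PP[N\ge m]\le K\sum_{n\ge0}\PP[N\ge nK]\le\frac{K(\tau+1)}\theta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
\emph{Claim \CU1.}
Lemma~\ref{lem:tails} provides $\ell$ with $q_\star(\delta,\ell)<1$, and persistence provides $K$ with $c(\ell,K)>0$.
Lemma~\ref{lem:count} gives~\eqref{eq:count}.
Markov's inequality for $2^{-\Bin(n,\theta)}$ then gives
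\begin{equation}\label{eq:geom}
\PP[N\ge nK]\le2^\tau(1-\theta/2)^n.
\end{equation}
By~\eqref{eq:sum}, the event $T>nKj$ requires either $N\ge nK$ or $X_m>j$ for some $m\le N$.
Since $\{N\ge m\}\in\mathcal H_m$, inequality~\eqref{eq:cond} gives
\[
\sum_m\PP[N\ge m,\ X_m>j]\le q_\star(\delta,j)\sum_m\PP[N\ge m]\le\Gamma_\star\,q_\star(\delta,j).
\]
In the same way, $\E[T]\le\E[\xi]\sum_m\PP[N\ge m]$.
This proves~\eqref{eq:time}.
Letting $n,j\to\infty$ proves the uniform convergence.

For $\mu\ge1$ and $z\ge1$, the Minkowski and Cauchy--Schwarz inequalities, together with~\eqref{eq:cond} and~\eqref{eq:sum}, give
\[
\|T\|_\mu\le\|\xi\|_\mu\sum_m\PP[N\ge m]^{1/\mu},\qquad
\E[z^T]\le\sum_m\varphi(z^2)^{(m+1)/2}\,\PP[N\ge m]^{1/2}.
\]
The first series converges by~\eqref{eq:geom}.
If $\xi$ has a finite exponential moment, then $\varphi(z^2)\to1$ as $z\downarrow1$, so the second converges for some $z>1$.
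Both resulting bounds are independent of $s_0$.

\emph{Claim \CU2.}
By Lemma~\ref{lem:confine}, $N\le\tau+M$.
Thus $T\le X_0+\dots+X_{\tau+M}$.
The variable $M$ is almost surely finite and $\mathcal H_0$-measurable.
Lemma~\ref{lem:compare} with $\mathcal A_m=\mathcal H_m$, applied on each event $\{M=k\}$, gives~\eqref{eq:dom}.
The random sum in~\eqref{eq:dom} has mean $C\,\E[\xi]$ and generating function
\[
\varphi(z)^{\tau+1}\prod_t\bigl(1+\bar\rho_t(\varphi(z)-1)\bigr).
\]
The inequality $1+x\le e^x$ yields~\eqref{eq:mgf}.

\emph{Claim \CU3.}
For both choices of $\Gamma$,
\begin{equation}\label{eq:gamma}
\sum_m\PP[\sigma_m<\infty]=1+\E[N_b]\le\Gamma.
\end{equation}
Let $u_k:=\sum_m\PP[\sigma_m=k]$.
Then $u_k\le1$ and $\sum_ku_k\le\Gamma$.
For the last index $m$ with $\sigma_m\le t$, one has $S_t=Y^m_{t-\sigma_m}$.
Therefore
\begin{equation}\label{eq:conv}
\E[\dg(S_t)]\le\sum_{j=0}^t\sum_m\E\bigl[\one\{\sigma_m=t-j\}\,\dg(Y^m_j)\bigr]
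\le\sum_{j=0}^tu_{t-j}\,\beta(\delta,j).
\end{equation}
Put $x_j:=\sum_{i<j}u_{t-i}$.
Since $x_{j+1}\le j+1$, the $j$th term is at most $\int_{x_j}^{x_{j+1}}\beta(\delta,\lfloor x\rfloor)\,dx$.
Since $x_{t+1}\le\Gamma$, summation proves~\eqref{eq:mean}.

On $\{\sigma_m<\infty\}$, the conditional probability of $\max_{k\le n}\dg(Y^m_k)>R$ given $\mathcal H_m$ is at most $R^{-1}\sum_{k\le n}\beta(\delta,k)$.
For $R\ge d^*$, that of $\sup_{k\ge n}\dg(Y^m_k)>R$ is at most $q_\set(\delta,n)$.
A union bound over $m$ and~\eqref{eq:gamma} prove~\eqref{eq:overfin} and~\eqref{eq:overinf}.

Finally, \AU4 implies $u_k\le\PP[T_\set\ge k]$.
Splitting~\eqref{eq:conv} at $j=n$ gives, for $t\ge n$,
\[
\E[\dg(S_t)]\le n\,\beta(\delta,0)\,\PP[T_\set>t-n]+\Gamma_\set\,\beta(\delta,n).
\]
Take the supremum over $s_0$, let $t\to\infty$ using \CU1, and then let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:as}]
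In case (i), Lemma~\ref{lem:tails} gives $q_\set(\delta,\ell)<1$ for large $\ell$ and shows that the fallback policy enters $\B(d^*)$ almost surely from every state.
For $s\in\B(d^*)$, condition~\eqref{eq:oldA5} gives $\E[\sum_k\dg(Y_k(s))]<\infty$, so $\dg(Y_k(s))\to0$ almost surely.
By the strong Markov property, \AP2 holds.
In case (ii), \AP2 is immediate, and $q_\set(\delta,\ell)\le\varepsilon$ as soon as $\beta(\delta,\ell)\le d^*$.
In both cases, persistence and Lemma~\ref{lem:count} give $N_b=N_\set<\infty$ almost surely.
Since \AU2 implies \AP1, Claim \CP1 applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Statement (b) implies (c) because $T_\hit\le T_\set$.
It remains to show that (a) implies (b) and to construct the configurations for the case in which (a) fails.

\subsection{Sufficiency}

Here $\star=\set$.
The case $i=2$ is Claim \CU1.

\paragraph{The class $\mathfrak M_1$.}
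There are at most $\tau':=\lfloor(\sup_\states\hat v-\inf_{\B(d^\circ)}\hat v)/\nu\rfloor$ critic selections, so $N\le\tau'+M$.
Define the finite numbers
\[
D_0:=d^\circ,\qquad D_{t+1}:=\max\Bigl\{D_t,\ \sup_{\B(D_t)\times\actions}\bar p\Bigr\}.
\]
Then $S_t\in\B(D_t)$ almost surely.
Fix $\eta>0$.
Put $n_0:=0$ and $n_{m+1}:=n_m+\ell_m$, where Lemma~\ref{lem:tails} provides $\ell_m$ with $q_\set(D_{n_m},\ell_m)\le\eta2^{-m-1}$.
The events $\{\sigma_m\le n_m,\ X_m>\ell_m\}$ have total probability at most $\eta$.

Lemma~\ref{lem:decomp} uses neither \AU1 nor \AU2.
Outside these events, it gives by induction $\sigma_m\le n_m$ for all $m\le N$, and then $T_\set\le n_{N+1}$.
Hence, for every $j$,
\[
\PP[T_\set>n_{\tau'+j+1}]\le\eta+\PP[M>j].
\]
Neither the numbers $n_m$ nor the right-hand side depend on $s_0$.
For a summable schedule, $M<\infty$ almost surely, and (b) follows.

\paragraph{The class $\mathfrak M_3$.}
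Fix $\ell\ge1$ and $\ud\in(0,d^*]$.
By recurrence, $\sum_tw_\ell(t)$ diverges along some residue class modulo $\ell$.
The windows starting in this class are disjoint.
By the second Borel--Cantelli lemma, infinitely many of them are quiet almost surely.
Let $[t_e,t_e+\ell)$, $e=0,\dots,\tau$, be the first $\tau+1$ quiet ones, and put $\Theta_\ell:=t_\tau+\ell$.
These times are functions of $U$ alone.

Let $F_e$ be the event that $\pi_b$ is not selected in window $e$.
Since there are at most $\tau$ critic selections, at least one $F_e$ occurs.
On $F_e$, the last restart up to time $t_e+\ell$ lies at least $\ell$ steps in the past.
The computation~\eqref{eq:conv}, carried out conditionally on $U$, therefore gives
\[
\E\bigl[\dg(S_{t_e+\ell})\one_{F_e}\bigm|U\bigr]\le\sum_{j\ge\ell}\beta(\delta,j).
\]
If $S_{t_e+\ell}\in\B(\ud)$, then by \AU4 the wrapper applies $\pi_f$ until it leaves $\B(d^*)$.
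Given $U$ and the states up to time $t_e+\ell$, the probability that it ever leaves is at most $q_\set(\ud,0)$.
Markov's inequality and a union bound over $e$ yield
\[
\PP[T_\set>n]\le\PP[\Theta_\ell>n]+(\tau+1)\Bigl[\frac1{\ud}\sum_{j\ge\ell}\beta(\delta,j)+q_\set(\ud,0)\Bigr].
\]
The right-hand side does not depend on $s_0$.
By Lemma~\ref{lem:tails}, it is made arbitrarily small by choosing first $\ud$, then $\ell$, and then $n$.
\qed

\subsection{Necessity}\label{app:necessity}

In all three constructions, $\actions=\{0,1\}$, the fallback policy takes action $0$, and the base policy takes action $1$.
Further,
\[
\states(\pi_f)=\B(d^*),\qquad \hat v(s)=-\frac{\nu\,\dg(s)}{d^\circ+1},\qquad \dg(s_0)=d^\circ.
\]
Then \AU2 and \AU4 hold, $\mathbb V=\B(d^\circ)$, and $\tau=0$.
There are no critic selections, since $\hat v\le0<\hat v(s_0)+\nu$.
Unless stated otherwise,
\[
\rho_t(s)=\bar\rho_t\one\{\hat v(s)\ge\hat v(s_0)\}.
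\]
This choice satisfies \AU1 and equals $\bar\rho_t$ on $\B(d^\circ)$.

The \emph{scalar system} has $\states=\R$, $\G=\{0\}$, $d^*=1$, and $s_0=d^\circ$.
Action $0$ maps $s$ to $s/2$, and action $1$ maps $s$ to $F(|s|)$ for a continuous function $F\ge0$.
Take $\bar p(s,a)=\max\{|s|,F(|s|)\}$ and $\beta(r,t)=r2^{-t}$.
Then \AU3 and \AU5 hold, and $\sum_k\beta(r,k)<\infty$ for every $r$.

\paragraph{The class $\mathfrak M_1$.}
Suppose that $\Lambda=\infty$.
Choose $0=t_0<t_1<\cdots$ such that $\prod_{t_j\le t<t_{j+1}}(1-\bar\rho_t)\le\eta2^{-j-1}$.
With probability at least $1-\eta$, every interval $[t_j,t_{j+1})$ contains a nonquiet time.
Use the scalar system with $\rho_t\equiv\bar\rho_t$ and $d^\circ=2^{t_1+1}$.
Let $F$ be continuous and nondecreasing, with $F(x)\ge x$ and $F(2^{j+1})\ge2^{t_{j+2}+j+2}$ for all $j\ge0$.

On the stated event, $S_t\ge2^{j+1}$ for all $t\in[t_j,t_{j+1})$, by induction on $j$.
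Indeed, $S_{t+1}\ge S_t/2$ at every step, which proves the case $j=0$.
If the claim holds for $j$, then $\pi_b$ is selected at a nonquiet time $u\in[t_j,t_{j+1})$, and $S_{u+1}\ge2^{t_{j+2}+j+2}$.
Hence $S_t\ge2^{j+2}$ for $u<t<t_{j+2}$, which gives the claim for $j+1$.
Thus $\PP[T_\hit<\infty]\le\eta$.

\paragraph{The class $\mathfrak M_3$.}
Suppose that the schedule is not recurrent.
Choose $\ell$ and $t_1$ with $\sum_{t\ge t_1}w_\ell(t)\le\eta$.
Use the scalar system with $F\equiv d^\circ=2^{t_1+\ell}$.
To enter $\B(1)$, the wrapper must take $t_1+\ell$ consecutive fallback actions at states in $(1,d^\circ]$.
All these times are quiet.
The last $\ell$ of them form a quiet window that starts no earlier than $t_1$.
Thus $\PP[T_\hit<\infty]\le\eta$.

\paragraph{The class $\mathfrak M_2$.}
Suppose that the schedule is not persistent, and fix $\ell$ with $c(\ell,K)=0$ for all $K$.

\emph{Step 1: intervals without quiet windows.}
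For every $L$, there are arbitrarily late intervals of length $L$ on which $w_\ell$ is arbitrarily small.
To obtain one that starts no earlier than $n$, use $c(\ell,n+L)=0$ and discard the first $n$ times.
For $j\ge1$, choose $n_j\ge1$ with $(1-2^{1-j})^{n_j}\le\eta2^{-j-1}$, and put $L_j:=n_j(\ell+j)$.
Then choose $0=t_0<t_1<t_2<\cdots$ such that, for all $j\ge1$,
\begin{equation}\label{eq:epochs}
t_{j+1}>t_j+L_j,\qquad\sum_{t_j\le k<t_j+L_j}w_\ell(k)\le\eta2^{-j-1}.
\end{equation}

\emph{Step 2: the system.}
Let $\states=\R^2$ with the maximum norm, and let $\G=[-1,1]^2$.
For integers $r,t\ge0$, write
\[
\langle r,t\rangle:=\Bigl(1+r,\frac1{t+1}\Bigr).
\]
This state is at distance $r$ from $\G$.
Call $r$ its level and $t$ its clock.
If $r\ge1$ and $t_j\le t<t_{j+1}$, its successor is $\langle r',t+1\rangle$, where $r'$ is given by the first applicable rule:
\begin{enumerate}[label=(R\arabic*),leftmargin=3.5em]
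\item If $r\le\ell$, then $r'=r-1$ under action $0$ and $r'=\ell+1$ under action $1$.
\item If $t+1=t_{j+1}$, then $r'=\ell$.
\item If $r\ge\ell+j$, then $r'=r$.
\item Otherwise a fair coin is tossed, and $r'=r+1$ on heads and $r'=\ell$ on tails.
\end{enumerate}
Rules (R2)--(R4) do not depend on the action.
All remaining states are mapped to the origin under both actions.
The system is time-homogeneous, and $\bar p(s,a)=\|s\|+\ell$ is a valid transition bound.
Put $d^*=1/2$, $d^\circ=\ell+1$, and $s_0=\langle\ell+1,0\rangle$.

\emph{Step 3: the fallback policy satisfies \AU3 and~\eqref{eq:oldA5}.}
Run $\pi_f$ from $\langle r,t\rangle$ with $r>\ell$, driving (R4) by an infinite sequence of fair coins.
Let $J$ be the number of heads before the first tail, so that $\E[J]=1$.
The level never exceeds $r+J$.
If (R3) is never used, level $\ell$ is reached within $J+1$ steps.
If (R3) is used with index $j$, then $j\le r+J$, and level $\ell$ is reached when the clock equals $t_{j+1}$.
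Since $t_n\ge n$, level $\ell$ is reached within $t_{r+J+1}$ steps in both cases.
After $\ell$ further steps, the state is in $\G$, where it stays.
From every other state, $\pi_f$ reaches $\G$ within $\ell$ steps without increasing the distance.
Therefore, for all $s$ and $k$,
\[
\E[\dg(Y_k(s))]\le g(\dg(s),k),\qquad
g(r,x):=\E\bigl[(r+J)\one\{x<t_{\lceil r\rceil+J+1}+\ell\}\bigr].
\]
The function $g$ is defined for $r\ge0$ and $x\in\R$, and it is at most $r+1$.
It is nondecreasing in $r$ and nonincreasing in $x$.
By dominated convergence, it tends to zero as $x\to\infty$.
Define
\[
\beta(r,x):=re^{-x}+\max\{2r-1,0\}\int_r^{r+1}\!\!\int_{x-1}^xg(r',x')\,dx'\,dr'.
\]
The double integral is continuous, has the same monotonicity and limit as $g$, and is at least $g(r,x)$.
Hence $\beta\in\mathcal{KL}$, and $\beta\ge g$ for $r\ge1$.
A state with $\dg(s)<1$ moves to the origin in one step, and $\beta(r,0)\ge r$.
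Thus \AU3 holds.
Since $\beta(1/2,k)=e^{-k}/2$, condition~\eqref{eq:oldA5} holds, and so does \AU5.

\emph{Step 4: the wrapper misses the goal.}
Let $A_j:=\{S_{t_j}=\langle\ell,t_j\rangle\}$.
By (R2) and (R3), $A_1$ is certain.
The set $\B(d^*)$ is absorbing, so $T_\hit=\infty$ on $\bigcap_{j\ge1}A_j$.

Fix $j\ge1$.
An \emph{attempt} begins whenever the state is at level $\ell$ at a time $u\in[t_j,t_j+L_j)$.
If the window $[u,u+\ell)$ is not quiet, $\pi_b$ is selected before level $0$ is reached.
The state is then at level $\ell+1$ by time $u+\ell$.
Within $j-1$ further uses of (R4), it either reaches level $\ell+j$ or returns to level $\ell$.
Such an attempt takes fewer than $\ell+j$ steps.
Up to $n_j$ consecutive attempts of this kind, beginning at time $t_j$, therefore end before time $t_j+L_j<t_{j+1}$, and (R2) does not interrupt them.

Assign to each of the first $n_j$ attempts its own independent string of $j-1$ coins.
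Suppose that $A_j$ occurs, that no quiet $\ell$-window starts in $[t_j,t_j+L_j)$, and that one of these strings contains only heads.
Then some attempt reaches level $\ell+j$.
Rule (R3) holds the state there until (R2) applies, so $A_{j+1}$ occurs.
By~\eqref{eq:epochs} and the choice of $n_j$,
\[
\PP[A_j\setminus A_{j+1}]\le\eta2^{-j-1}+(1-2^{1-j})^{n_j}\le\eta2^{-j}.
\]
Summation over $j\ge1$ gives $\PP[T_\hit<\infty]\le\eta$.
\qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\emph{Part (i).}
Use the scalar system with $F\equiv d^\circ=2^\ell$.
Then $\tau=0$, $\delta=2^\ell$, and $q_\star(\delta,\ell)=0$, so $\theta_\star(\ell,1)=(1-\rho)^\ell=\theta$.
Every restart is at the state $2^\ell$.
It is the last restart exactly when the $\ell$-window that begins at that time is quiet.
Thus $\PP[N_\star\ge n]=(1-\theta)^n$ and $1+\E[N_\star]=1/\theta$.

\emph{Part (ii).}
Let $\states=\R^2$ with the maximum norm, $\G=[-1,1]^2$, $d^\circ=2$, $d^*=1/2$, and $\states(\pi_f)=\B(d^*)$.
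The policies $\pi_f$ and $\pi_b$ take actions $0$ and $1$, respectively.
For $m=0,\dots,\tau$, put $x_m:=(3,\frac1{m+1})$ and $y_m:=(2,\frac1{m+1})$.
Under action $0$, the state $x_m$ stays fixed with probability $\alpha$ and otherwise moves to $y_m$.
Under action $1$, the state $y_m$ moves to $x_{m+1}$ for $m<\tau$.
Every other state--action pair leads to the origin, so $\bar p\equiv3$ is valid.

Choose a continuous $f:\R^2\to[0,\tau\nu]$ with $f(x_m)=0$ and $f(y_m)=\nu\min\{m+1,\tau\}$.
Set $\hat v:=f-\max\{\dg-2,0\}$.
Then $v_{\min}=0$ and $v_{\max}=\tau\nu$.
Under $\pi_f$, the time needed to reach $\G$ from $x_m$ has tail $\alpha^{k-1}$ for $k\ge1$.
From any other state, this time is at most one.
The time from $x_m$ therefore has the law of $\xi$, and \AU1--\AU5 hold with $\beta(r,t)=r\alpha^{t-1}$.

Start the wrapper at $x_0$.
It makes a critic selection at each of $y_0,\dots,y_{\tau-1}$ and moves from $y_\tau$ to the origin.
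The passages $x_0\to x_1\to\dots\to x_\tau\to0$ take independent times, each with the law of $\xi$.
Hence $T_\hit=T_\set$ has the law of $\xi_0+\dots+\xi_\tau$.
Since $M=0$, equality holds in~\eqref{eq:dom}.
\qed

\begin{thebibliography}{99}

\bibitem{wrapper}
G.~Malaniya, A.~Bolychev, and P.~Osinenko, ``A universal policy wrapper with guarantees,'' arXiv:2611.02888, 2026.

\bibitem{calf}
P.~Osinenko, G.~Yaremenko, R.~Zashchitin, A.~Bolychev, S.~Ibrahim, and D.~Dobriborsci, ``Critic as Lyapunov function (CALF): a model-free, stability-ensuring agent,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2024, arXiv:2409.09869.

\bibitem{envelope}
G.~Malaniya, A.~Bolychev, and P.~Osinenko, ``Critic monotone envelope for assisting reinforcement learning agents,'' arXiv:2405.18118, revised version, 2026.

\bibitem{multi}
G.~Malaniya, A.~Bolychev, G.~Yaremenko, A.~Krasnaya, and P.~Osinenko, ``Multi-CALF: A policy combination approach with statistical guarantees,'' arXiv:2505.12350, 2025.

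\bibitem{agency}
A.~Bolychev, G.~Malaniya, S.~Ibrahim, and P.~Osinenko, ``An agency-transferring model-free policy enhancement technique,'' arXiv:2606.09825, 2026.

\bibitem{perkins}
T.~J. Perkins and A.~G. Barto, ``Lyapunov design for safe reinforcement learning,'' \emph{Journal of Machine Learning Research}, vol.~3, pp.~803--832, 2002.

\bibitem{durrett}
R.~Durrett, \emph{Probability: Theory and Examples}, 5th ed. Cambridge University Press, 2019.

\bibitem{hart}
S.~Hart, M.~Sharir, and A.~Pnueli, ``Termination of probabilistic concurrent programs,'' \emph{ACM Transactions on Programming Languages and Systems}, vol.~5, no.~3, pp.~356--380, 1983.

\bibitem{avrachenkov}
K.~Avrachenkov, A.~Piunovskiy, and Y.~Zhang, ``Hitting times in Markov chains with restart and their application to network centrality,'' arXiv:1503.08548, 2015.

\bibitem{flynn}
J.~M. Flynn and S.~S. Pilyugin, ``First passage with restart in discrete time: with applications to biased random walks on the half-line,'' arXiv:2108.11508, 2021.

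\bibitem{chaillet}
A.~Chaillet, Y.~Chitour, A.~Lor\'ia, and M.~Sigalotti, ``Uniform stabilization for linear systems with persistency of excitation. The neutrally stable and the double integrator cases,'' arXiv:math/0702687, 2007.

\bibitem{kallenberg}
O.~Kallenberg, \emph{Foundations of Modern Probability}, 2nd ed. Springer, 2002.

\end{thebibliography}

\end{document}
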